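\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{dsfont}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Sharp limit theorems for PRSA]{Sharp central limit theorems for the phase-rectified signal averaging (PRSA) algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phase-rectified signal averaging (PRSA) averages the segments of a time series around the times at which its increment exceeds a threshold. Akahori, Najnudel, Wu and Yen proved a central limit theorem for the output when the input is a stationary Gaussian process whose covariance $C$ decays faster than every power. In this paper, we determine exactly when this theorem holds.
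First, for a fixed threshold and window, the output minus the sample mean is asymptotically normal at rate $\sqrt n$ if and only if the second difference of $C$ is square summable. The output itself is so if and only if, in addition, the input has a finite long-run variance. We also find the exact order of the error with no decay assumption on $C$.
Second, when the threshold tends to infinity, the same covariance condition gives a central limit theorem if and only if the expected number of selected segments diverges.
Third, when the window grows, the rate $\sqrt n$ holds at all lags if and only if the first difference of $C$ is square summable, and we identify the Gaussian process that appears at distant lags. Both covariance conditions allow arbitrarily slow decay of $C$.
\end{abstract}

\maketitle

\section{Introduction}

Long physiological recordings, such as sequences of heartbeat intervals, combine short oscillations with a slowly wandering baseline, and their correlations often persist over very long times. Phase-rectified signal averaging (PRSA) \cite{Bauer} was designed to extract the oscillations from such data. It marks an index $m\in\{-n,\dots,n\}$ as a \emph{hinge point} when $x_m-x_{m-1}$ exceeds a threshold $c$, and returns the average $z_{n,L}$ of the segments $(x_{m-L},\dots,x_{m+L})$ over the hinge points. Indices computed from $z_{n,L}$ are used, for example, to predict mortality after myocardial infarction \cite{Lancet} and to monitor fetal heart rate \cite{Rivolta}.

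To tell a real pattern in $z_{n,L}$ from a fluctuation, one needs its distribution when the input is noise. For a stationary Gaussian input with covariance $C$, the theoretical value $\zeta$ of the output was computed by Rivolta, Stampalija, Frasch and Sassi \cite{Rivolta}. Akahori, Najnudel, Wu and Yen \cite{ANWY} proved that $z_{n,L}\to\zeta$ in probability when $C$ tends to zero. Their main stochastic result \cite[Theorem 4.8]{ANWY} states that $\sqrt{2n+1}\,(z_{n,L}-\zeta)$ has a Gaussian limit when $c$ and $L$ are fixed and $C$ decays faster than every power. A general theorem of Arcones \cite{Arcones} relaxes this hypothesis to $\sum_h|C(h)|<\infty$. Both hypotheses exclude long memory, and neither theorem allows a growing threshold or window.

In this paper, we give necessary and sufficient conditions in all three directions. First, let $c$ and $L\geq1$ be fixed. Theorem \ref{thm:clt} shows that the output, after subtraction of the sample mean, satisfies the central limit theorem (CLT) at rate $\sqrt n$ if and only if
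\begin{equation}\tag{$\Delta_2$}\label{D2}
\sum_{h\in\Z}\big(C(h+1)-2C(h)+C(h-1)\big)^2<\infty ,
\end{equation}
and that the limit is then nondegenerate. The CLT in the form stated in \cite{ANWY} holds if and only if \eqref{D2} holds and $2n+1$ times the variance of the sample mean has a finite limit. Necessity comes from Theorem \ref{thm:order}, which gives the exact order of the error for every nonconstant stationary Gaussian input.

Second, let $c=c_n\to\infty$. Under \eqref{D2}, Theorem \ref{thm:rare} gives a CLT with an explicit covariance if and only if the expected number of hinge points tends to infinity, however slowly. Third, let $L=L_n\to\infty$ at any speed. Theorem \ref{thm:long} shows that the rate $\sqrt n$ holds at all lags in the window if and only if
\begin{equation}\tag{$\Delta_1$}\label{D1}
\sum_{h\in\Z}\big(C(h+1)-C(h)\big)^2<\infty ,
\end{equation}
and it identifies the limit at distant lags. Every eventually monotone covariance satisfies both \eqref{D1} and \eqref{D2}.

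There are two main difficulties. The hinge points depend only on the increments, but the averaged values may have arbitrarily long memory. We handle this with a moment inequality in which the averaged process enters only through its variance (Proposition \ref{prop:mult}). Also, for a growing threshold the variance escapes to Hermite polynomials of unbounded degree, so the Hermite expansion cannot be truncated. We use a Gaussian integration by parts instead, in which hypercontractivity exactly compensates for the cost of smoothing the threshold (Proposition \ref{prop:local}).

Section \ref{sec:model} fixes the model and discusses related work. Section \ref{sec:fixed} develops the estimates and treats a fixed threshold and window. Section \ref{sec:moving} treats growing thresholds and windows, and gives examples.

\section{PRSA algorithm and mathematical model}\label{sec:model}

\subsection{PRSA algorithm}
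Let $w_m:=x_m-x_{m-1}$ and $N:=2n+1$. Unless indicated otherwise, sums over $m$ run over $\{-n,\dots,n\}$ and sums over $h$ run over $\Z$. The hinge point set is $\HH:=\{m:|m|\leq n,\ w_m>c\}$. For $\ell\in\Z$, put
\[
z_n(\ell):=\frac1{|\HH|}\sum_{m\in\HH}x_{m+\ell},\qquad
\bar x_n(\ell):=\frac1N\sum_m x_{m+\ell},\qquad \bar x_n:=\bar x_n(0),
\]
with $z_n(\ell):=0$ if $\HH=\emptyset$. The PRSA output is $z_{n,L}:=(z_n(\ell))_{|\ell|\leq L}$, where $L\geq1$. We write $\one$ for the vector $(1,\dots,1)^\top\in\R^{2L+1}$.

\subsection{Relationship with other limit theorems}
For fixed $c$ and $L$, the numerator of $z_n(\ell)$ is a sum of nonlinear functions of a stationary Gaussian sequence. This is the setting of Breuer and Major \cite{BM} and Arcones \cite[Theorem 4]{Arcones}. The function has Hermite rank one, so these theorems require a summable covariance. The recent functional versions under finite variance \cite{BenHariz,MPZ,MZ} keep the Breuer--Major summability hypothesis. Chambers and Slud \cite{CS1,CS2} study sufficient conditions and necessary conditions for general fixed functionals. The closest precedent for our characterization is due to Hannan \cite{Hannan}, who showed for a class of linear processes that sample autocovariances obey the CLT if and only if the spectral density is square integrable.

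It is known from work on ordinal patterns that passing to increments can remove the effect of long memory \cite{Betken}. In that spirit, the CLT under \eqref{D2} for a fixed difference $z_n(\ell)-z_n(\ell')$ at a fixed threshold can be deduced from \cite{Arcones}, because the linear term telescopes. That argument does not give the CLT for $z_n(\ell)$ itself, the converse statements, or the results for moving thresholds and lags. For high thresholds, the hinge points are the exceedances of a Gaussian sequence, whose maxima and Poisson approximation are studied in \cite{Berman,Piterbarg}.

We borrow two methods. Bounding moments of such sums through Meyer's inequalities is the idea of Nourdin and Nualart \cite{NN}. The integration by parts is that of Nourdin and Peccati \cite{NP}; see \cite{NPY} for its combination with Gebelein's inequality, and \cite{ADP} for functions with only one derivative.

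\subsection{Mathematical model}
Throughout, $(x_m)_{m\in\Z}$ is a centered stationary Gaussian process with covariance $C(h)=\int_{(-\pi,\pi]}e^{\ii h\lambda}\,\nu(d\lambda)$. The only standing assumption is $C(0)>C(1)$, which says that the process is not constant. After rescaling $x$ and $c$, we assume $\Var(w_0)=2(C(0)-C(1))=1$. Define
\[
d_h:=\E[x_hw_0]=C(h)-C(h+1),\qquad \rho(h):=\E[w_0w_h]=d_h-d_{h-1}.
\]
Then $d_0=1/2$ and $d_{-h-1}=-d_h$. Condition \eqref{D2} means $\rho\in\ell^2$, and the stronger condition \eqref{D1} means $d\in\ell^2$. We also put
\[
p:=\PP(w_0>c),\qquad \phi:=\frac{e^{-c^2/2}}{\sqrt{2\pi}},\qquad
\mu:=\E[w_0\mid w_0>c]=\frac\phi p,\qquad \zeta_\ell:=\mu d_\ell .
\]
The vector $\zeta:=(\zeta_\ell)_{|\ell|\leq L}$ is the limit found in \cite{ANWY,Rivolta}. When $c=c_n$, these quantities depend on $n$. Finally, with $\omega_h:=\max(0,1-|h|/N)$, let
\[
v_n:=\Var(\bar x_n),\qquad R_n:=\sum_{m,m'}\rho(m-m')^2=N\sum_h\omega_h\rho(h)^2\geq N .
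\]

Let $x_\infty$ be the $L^2$ limit of $\bar x_n$. The process $x^\circ_m:=x_m-x_\infty$ has covariance $C^\circ:=C-\nu(\{0\})$. Replacing $x$ by $x^\circ$ does not change $w$, $d$, or $z_n(\ell)-\bar x_n(\ell)$ on the event $\HH\neq\emptyset$.

Under \eqref{D2}, the spectral measure $|1-e^{\ii\lambda}|^2\nu(d\lambda)$ of $w$ has a density, and hence so does that of $x^\circ$. Therefore $C^\circ(h)$ and $d_h$ tend to zero as $|h|\to\infty$. A nonzero trigonometric polynomial has finitely many zeros, so the $x_m^\circ$ are linearly independent, and so are the $w_m$. In particular, \eqref{D2} implies
\[
r:=\sup_{h\neq0}|\rho(h)|<1 .
\]

\section{PRSA with a fixed threshold and window}\label{sec:fixed}

We write $\|\cdot\|_q$ for the $L^q$ norm, where always $q\in\{2,4\}$; for functions on $\R$ it refers to the standard Gaussian measure. Constants $K$ may change from line to line and may depend on $C$. They never depend on $n$, and they depend on the threshold or the lags only when these are declared fixed. This uniformity is needed in Section \ref{sec:moving}.

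\subsection{Preliminaries}
Let $\GG$ be the closed linear span of the $x_m$ in $L^2$. For a function $A$ of the process, $A_m$ denotes its shift by $m$ time steps. Let $D$ be the Malliavin derivative, with values in $\GG$. Let $\Lambda$ be the operator that multiplies the $k$-th Wiener chaos by $k$, and let $P_t:=e^{-t\Lambda}$. We use the following standard facts, whose constants do not depend on the dimension.

For a polynomial random variable $V$ and $k\geq1$, Meyer's inequalities \cite[Section 1.5]{Nualart} state that
\begin{equation}\label{eq:meyer}
\|D^kV\|_q\leq K\|\Lambda^{k/2}V\|_q,\qquad
\sum_{j=0}^k\|D^jV\|_q\leq K\|(1+\Lambda)^{k/2}V\|_q ,
\end{equation}
and that $\|\Lambda^{k/2}V\|_q\leq K(\|V\|_q+\|D^kV\|_q)$. The Poincar\'e inequality $\|V-\E V\|_q\leq K\|DV\|_q$ holds for Hilbert space valued $V$ \cite[Chapter 2]{Pisier}. Applying it $k$ times, we get
\begin{equation}\label{eq:meyer2}
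\|\Lambda^{k/2}V\|_q\leq K\|D^kV\|_q\quad\text{if $V$ has no chaos component of order less than $k$.}
\end{equation}
From \cite[Chapter 2]{NP} we take Nelson's inequality $\|P_tV\|_q\leq\|V\|_{1+(q-1)e^{-2t}}$. We also take the identities $D\Lambda^{-1}S=(1+\Lambda)^{-1}DS$ and $\E[SV]=\E\langle D\Lambda^{-1}S,DV\rangle$, valid for $S,V$ in the Sobolev space $\mathbb D^{1,2}$ with $\E S=0$.

Put $\alpha:=1+\max(c,0)$. We have $\PP(w_0>c+t)\leq p\,e^{-ct-t^2/2}$ for $c,t\geq0$, and $p\geq1/2$ for $c\leq0$. It follows that, uniformly in $c\in\R$,
\begin{equation}\label{eq:tail}
\sup_{t\geq c}\frac{e^{-t^2/2}}{\sqrt{2\pi}}\leq\alpha p,\qquad
\alpha^2\leq K\log\frac ep,\qquad
\E\big[|w_0-\mu|^q\ind_{w_0>c}\big]\leq Kp .
\end{equation}
Also $\phi=\E[w_0\ind_{w_0>c}]\leq\sqrt p$. With the monic Hermite polynomials $H_k$, write
\[
\ind_{t>c}=p+\phi t+F(t),\qquad (t-\mu)\ind_{t>c}=g_1t+G(t),
\]
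where $F=\sum_{k\geq2}f_kH_k$ and $G=\sum_{k\geq2}g_kH_k$. Here $g_1=\E[(w_0-\mu)^2\ind_{w_0>c}]\leq Kp$, so $\|F\|_q+\|G\|_q\leq Kp^{1/q}$. Integration by parts gives
\begin{equation}\label{eq:g2}
g_2=\frac\phi2\big(1-c(\mu-c)\big)>0 .
\end{equation}
Positivity follows from $\mu>c$ if $c\leq0$, and from Mills' inequality $\mu<c+1/c$ if $c>0$.

We first rewrite the PRSA error in terms of a linear map on $\GG$. For $X\in\GG$, set $\beta:=\E[Xw_0]$ and
\[
T_n(X):=\sum_m\big[(X_m-\beta\mu)\ind_{w_m>c}-pX_m\big],\qquad
U_n(X):=\sum_m(X_mw_m-\beta).
\]

\begin{lem}\label{lem:dec}
For every $\ell\in\Z$,
\begin{equation}\label{eq:err}
|\HH|\,(z_n(\ell)-\zeta_\ell)=pN\bar x_n(\ell)+T_n(x_\ell).
\end{equation}
For $X\in\GG$ and $Y:=X-\beta w_0$,
\begin{equation}\label{eq:dec}
\begin{split}
T_n(X)={}&\phi\,U_n(X)+\sum_mY_mF(w_m)+\beta\sum_m(G-\phi H_2)(w_m)\\
&+\beta(g_1-p)(x_n-x_{-n-1}).
\end{split}
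\end{equation}
\end{lem}

\begin{proof}
For $X=x_\ell$ we have $\beta\mu=\zeta_\ell$, which gives \eqref{eq:err}. In general,
\[
\big(Y+\beta(w_0-\mu)\big)\ind_{w_0>c}-pX=\phi Yw_0+YF(w_0)+\beta G(w_0)+\beta(g_1-p)w_0 .
\]
Substitute $Yw_0=(Xw_0-\beta)-\beta H_2(w_0)$, shift by $m$, and sum.
\end{proof}

The next bound controls the second term of \eqref{eq:dec} with no information on the correlations of $(Y_m)$. Its first inequality is the estimate of \cite{NN}, and the second extends it to Gaussian weights.

\begin{prop}\label{prop:mult}
Let $f\in L^q$ be orthogonal to $H_0$ and $H_1$, and let $Y\in\GG$ be orthogonal to $w_0$. Then, with an absolute constant $K$,
\[
\Big\|\sum_mf(w_m)\Big\|_q\leq K\|f\|_q\sqrt{R_n},\qquad
\Big\|\sum_mY_mf(w_m)\Big\|_q\leq K\|Y\|_2\|f\|_q\sqrt{R_n}.
\]
\end{prop}

\begin{proof}
By density, we may assume that $f=\sum_{k\geq2}a_kH_k$ is a polynomial. Suppose that $\psi_m$ are vectors in a Hilbert space with $|\langle\psi_m,\psi_{m'}\rangle|\leq s^2\rho(m-m')^2$. Minkowski's inequality in $L^{q/2}$ gives, for every $A\in L^q$,
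\begin{equation}\label{eq:mink}
\Big\|\sum_mA_m\psi_m\Big\|_q^2
=\Big\|\sum_{m,m'}A_mA_{m'}\langle\psi_m,\psi_{m'}\rangle\Big\|_{q/2}\leq s^2\|A\|_q^2R_n .
\end{equation}
For the first inequality, put $\hat f:=\Lambda^{-1}f$ and $V:=\sum_m\hat f(w_m)$. Then $\Lambda V=\sum_mf(w_m)$ and $D^2V=\sum_m\hat f''(w_m)\,w_m^{\otimes2}$. The claim follows from \eqref{eq:meyer2}, \eqref{eq:mink}, and the bound $\|\hat f''\|_q\leq K\|f\|_q$ given by \eqref{eq:meyer}.

For the second, put $\tilde f:=(1+\Lambda)^{-3/2}f$ and $V:=\sum_mY_m\tilde f(w_m)$. Since $Y_m$ is orthogonal to $w_m$, the variable $Y_mH_k(w_m)$ lies in the chaos of order $k+1$. Hence $V$ has no component of order less than three, and $\Lambda^{3/2}V=\sum_mY_mf(w_m)$. Moreover,
\begin{align*}
D^3V={}&\sum_mY_m\tilde f'''(w_m)\,w_m^{\otimes3}\\
&+\sum_m\tilde f''(w_m)\,\big(Y_m\otimes w_m\otimes w_m+w_m\otimes Y_m\otimes w_m+w_m\otimes w_m\otimes Y_m\big).
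\end{align*}
Each of the four families of tensors has $w_m$ in at least two fixed positions. So \eqref{eq:mink} applies to each family separately, with $s=1$ for the first and $s=\|Y\|_2$ for the others. By independence, $\|Y\tilde f'''(w_0)\|_q\leq K\|Y\|_2\|\tilde f'''\|_q$. By \eqref{eq:meyer}, $\|\tilde f''\|_q+\|\tilde f'''\|_q\leq K\|f\|_q$. We conclude with \eqref{eq:meyer2}.
\end{proof}

Applying this to \eqref{eq:dec} and to $|\HH|-Np=\phi(x_n-x_{-n-1})+\sum_mF(w_m)$, we obtain
\begin{equation}\label{eq:TU}
\|T_n(X)-\phi\,U_n(X)\|_q\leq K\|X\|_2\,p^{1/q}\sqrt{R_n},\qquad \Var|\HH|\leq KpR_n .
\end{equation}
It remains to study the quadratic term. We need it for the signal and for its moving average $e^M_\ell:=(2M+1)^{-1}\sum_{|j|\leq M}x_{\ell+j}$.

\begin{lem}\label{lem:quad}
\begin{enumerate}
\item For fixed $\ell$, we have $\|U_n(x_\ell)\|_q\leq K\sqrt{R_n}$.
\item Under \eqref{D2}, for fixed $\ell$, we have $\lim_{M\to\infty}\limsup_{n}N^{-1}\|U_n(e^M_\ell)\|_2^2=0$.
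\item Under \eqref{D1}, we have $\sup_\ell\|U_n(x_\ell)\|_2^2\leq KN$ and
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\,\sup_{\ell\in\Z}N^{-1}\|U_n(e^M_\ell)\|_2^2=0 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
The variable $U_n(X)$ is the double Wiener integral of $\sum_mX_m\otimes w_m$. Symmetrization does not increase the norm of a tensor, so
\begin{equation}\label{eq:U}
\|U_n(X)\|_2^2\leq2N\sum_h\omega_h\,\E[XX_h]\,\rho(h).
\end{equation}

(1) Let $u_m:=(x_m+x_{m-1})/2$. We can write $x_\ell=u_0+\sum_ib_iw_i$ with a finite sum. We have $U_n(u_0)=(x_n^2-x_{-n-1}^2)/2$, and $\|U_n(w_i)\|_2^2\leq2R_n$ by \eqref{eq:U}. This proves the case $q=2$, and Nelson's inequality gives the case $q=4$.

(2) Averaging shifts of the same representation gives
\[
e^M_\ell=\frac1{2M+1}\sum_{|j|\leq M}u_j+\sum_ib_i\,(e^M_i-e^M_{i-1}).
\]
The sums $\sum_mu_{m-j}w_m$ and $\sum_mu_mw_{m+j}$ differ by at most $2|j|$ terms, and
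\[
u_{m+j}w_m+u_mw_{m+j}=x_{m+j}x_m-x_{m+j-1}x_{m-1}
\]
telescopes. Hence $U_n(u_j+u_{-j})$ is bounded in $L^2$ as $n\to\infty$, for each $j$.

Let $k_M(\lambda):=(2M+1)^{-1}\sum_{|j|\leq M}e^{\ii j\lambda}$. The covariance sequence $\rho^M$ of $(e^M_m-e^M_{m-1})_m$ has Fourier transform $k_M^2\hat\rho$. Since $|k_M|\leq1$ and $k_M\to0$ almost everywhere, $\|\rho^M\|_{\ell^2}\to0$. By \eqref{eq:U}, $\|U_n(e^M_i-e^M_{i-1})\|_2^2\leq2N\|\rho^M\|_{\ell^2}\|\rho\|_{\ell^2}$. This proves (2).

(3) Suppose that $d_h\to0$ as $|h|\to\infty$, and let $a$ be a bounded sequence. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_h\omega_h\,a(h)\rho(h)=\sum_h\omega_h\,d_h\,\big(a(h)-a(h+1)\big)+o(1),
\end{equation}
because the remainder $\sum_hd_h(\omega_h-\omega_{h+1})a(h+1)$ is at most $\|a\|_\infty N^{-1}\sum_{|h|\leq N}|d_h|$ in absolute value. Take $a(h)=\E[e^M_0e^M_h]$. The sequence $d^M_h:=a(h)-a(h+1)$ has Fourier transform $k_M^2\hat d$, so $\|d^M\|_{\ell^2}\to0$. By \eqref{eq:U} and \eqref{eq:parts},
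\[
\sup_\ell N^{-1}\|U_n(e^M_\ell)\|_2^2\leq2\|d\|_{\ell^2}\|d^M\|_{\ell^2}+o(1)\qquad(n\to\infty).
\]
The two claims follow by taking $M=0$ and $M\to\infty$.
\end{proof}

\subsection{Law of large numbers and exact order of the error}
The following theorem needs no decay of the covariance. We state it for the error multiplied by $|\HH|$, since in this generality $\HH$ may be empty with probability bounded away from zero.

\begin{thm}[Exact order of the PRSA error]\label{thm:order}
Fix $c\in\R$ and $L\geq1$. Put $E_n:=|\HH|(z_{n,L}-\zeta)$ and $s_n^2:=N^2v_n+R_n$. There is $K$ such that, for all $n$,
\[
K^{-1}s_n\leq\|E_n\|_2\leq\|E_n\|_4\leq Ks_n,\qquad \PP\big(|E_n|\geq K^{-1}s_n\big)\geq K^{-1}.
\]
The same bounds hold for $J_n:=E_n(0)-E_n(-1)$, with $\sqrt{R_n}$ in place of $s_n$. Consequently, $z_{n,L}\to\zeta$ in probability if and only if $\nu$ has no atoms. In that case $z_{n,L}-\zeta$ is $O_\PP(s_n/N)$, and it is not $o_\PP(s_n/N)$ along any subsequence.
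\end{thm}

\begin{proof}
By \eqref{eq:TU} and Lemma \ref{lem:quad}(1), $\|T_n(x_\ell)\|_4\leq K\sqrt{R_n}$. With \eqref{eq:err}, this gives $\|E_n\|_4\leq Ks_n$. Since $\zeta_0-\zeta_{-1}=\mu$,
\[
J_n=\sum_m(w_m-\mu)\ind_{w_m>c}=g_1(x_n-x_{-n-1})+\sum_mG(w_m).
\]
Proposition \ref{prop:mult} gives $\|J_n\|_4\leq K\sqrt{R_n}$. Projection on the second chaos gives $\|J_n\|_2^2\geq2g_2^2R_n$, and $g_2\neq0$ by \eqref{eq:g2}. In particular $\sqrt{R_n}\leq K\|E_n\|_2$. Then \eqref{eq:err} yields
\[
pN\sqrt{v_n}\leq\|E_n\|_2+K\sqrt{R_n}\leq K\|E_n\|_2 .
\]
This proves the moment bounds. The probability bounds follow from the Paley--Zygmund inequality $\PP(|V|\geq\frac12\|V\|_2)\geq\frac9{16}\|V\|_2^4/\|V\|_4^4$.

We have $v_n\to\nu(\{0\})$. By Wiener's lemma, $R_n/N^2$ tends to the sum of the squared masses of the atoms of $|1-e^{\ii\lambda}|^2\nu(d\lambda)$. So $s_n/N\to0$ if and only if $\nu$ has no atoms, and in that case $|\HH|/N\to p$ in probability by \eqref{eq:TU}. Since $|z_{n,L}-\zeta|\geq|E_n|/N$ always holds, the remaining claims follow.
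\end{proof}

\subsection{Covariance estimates and CLT preparations}\label{sec:prep}
In this subsection we assume \eqref{D2} and $\nu(\{0\})=0$. A random variable is \emph{$k$-local} if it is a function of $(w_s)_{s\in I}$ for some $I\subset\Z$ with $|I|\leq k$. We put no bound on the diameter of $I$, which will let us treat distant lags.

\begin{lem}\label{lem:local}
The following hold with $K$ depending only on $k$ and $C$.
\begin{enumerate}
\item If $|I|\leq k$ and $X=\sum_{s\in I}b_sw_s$, then $\sum_s|b_s|\leq K\|X\|_2$, and $\|\sum_{m\in J}X_m\|_2\leq K\|X\|_2$ for every finite interval $J\subset\Z$.
\item If $A\in L^2$ is $k$-local, then for every finite interval $J$,
\[
\sum_h\Cov(A,A_h)^2\leq K\|A\|_2^4,\qquad \Var\Big(\sum_{m\in J}A_m\Big)\leq K|J|\,\|A\|_2^2 .
\]
\item If $A,B\in L^2$ are $k$-local and have no components of order $0$ or $1$, then $\sum_h|\E[AB_h]|\leq K\|A\|_2\|B\|_2$.
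\end{enumerate}
\end{lem}

\begin{proof}
We claim that the least eigenvalue of $(\rho(s-t))_{s,t\in I}$ is bounded away from zero over all $|I|\leq k$. Otherwise, take sets of a common size along which it tends to zero, and list their elements in increasing order. Along a subsequence, each gap between consecutive elements is constant or tends to infinity. The matrices then converge to a block diagonal matrix whose blocks are covariance matrices of distinct increments. This limit is positive definite, a contradiction. The claim gives the first bound in (1), and the second follows by telescoping.

Let $\theta(h)$ be the supremum of $\E[XX'_h]$ over unit vectors $X,X'$ in the span of $(w_s)_{s\in I}$. Then $\theta\leq1$ and $\theta(h)\leq K\sum_{s,t\in I}|\rho(h+t-s)|$, so $\|\theta\|_{\ell^2}\leq K$. If $A$ and $B$ are functions of $(w_s)_{s\in I}$, the kernels of their $j$-th chaos components $A^{(j)},B^{(j)}$ lie in the $j$-th tensor power of this span. This gives Gebelein's inequality
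\[
|\E[A^{(j)}B^{(j)}_h]|\leq\theta(h)^j\,\|A^{(j)}\|_2\|B^{(j)}\|_2 .
\]
Summing over $j\geq1$ gives the first bound in (2). Summing over $j\geq2$, with $I$ the union of the two index sets, gives (3). The second bound in (2) follows from (1) for the first chaos and from (3) for the rest.
\end{proof}

We say that a sequence of centered variables $S_n$ has \emph{property $(\mathrm N)$} if it is bounded in $L^2$ and, for every bounded sequence $W_n$ in $\GG$,
\[
\E\,e^{\ii(S_n+W_n)}-e^{-(\Var S_n+\Var W_n)/2}\longrightarrow0 .
\]
This expresses asymptotic normality together with asymptotic independence from linear statistics. If $(S^M_n)_n$ has property $(\mathrm N)$ for each $M$, and $\lim_M\limsup_n\|S_n-S^M_n\|_2=0$, then $(S_n)$ has it as well.

\begin{prop}\label{prop:local}
Let $c=c_n$ satisfy $Np\to\infty$. Let $X=X^n$ be a linear combination of at most $k$ increments, where $k$ is fixed and $\sup_n\|X^n\|_2<\infty$. Then $T_n(X)/\sqrt{Np}$ has property $(\mathrm N)$.
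\end{prop}

\begin{proof}
Write $X=\sum_{s\in I}b_sw_s$, where we may assume $0\in I$. By Lemma \ref{lem:local}(1), the $b_s$ are bounded, and the term $p\sum_mX_m$ in $T_n(X)$ is negligible. The variable $X-\beta w_0$ is independent of $w_0$, so \eqref{eq:tail} gives
\begin{equation}\label{eq:Xmom}
\E\big[|X-\beta\mu|^q\ind_{w_0>c}\big]\leq Kp .
\end{equation}

{\bf Smoothing:}
For $\varepsilon\in(0,1)$, let $\chi$ be equal to $0$ on $(-\infty,c]$, equal to $1$ on $[c+\varepsilon/\alpha,\infty)$, and linear in between. Put $\Psi:=(X-\beta\mu)\chi(w_0)$. By \eqref{eq:tail}, $\PP(c<w_0<c+\varepsilon/\alpha)\leq\varepsilon p$. The Cauchy--Schwarz inequality and \eqref{eq:Xmom} then give
\[
\|\Psi-(X-\beta\mu)\ind_{w_0>c}\|_2^2\leq K\sqrt\varepsilon\,p .
\]
Let $\Psi^*$ be $\Psi$ with its components of order $0$ and $1$ removed, and let $S:=(Np)^{-1/2}\sum_m\Psi^*_m$. Since $(X-\beta\mu)\ind_{w_0>c}$ is centered, Lemma \ref{lem:local} shows that
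\[
\|T_n(X)/\sqrt{Np}-S\|_2\leq K\varepsilon^{1/4}+KN^{-1/2}.
\]
It therefore suffices to prove property $(\mathrm N)$ for $S$ with $\varepsilon$ fixed. From now on, $K$ may depend on $\varepsilon$.

{\bf Derivatives:}
We have $D\Psi=\sum_{s\in I}A^sw_s$, where
\[
A^s:=b_s\chi(w_0)+\ind_{s=0}\,(X-\beta\mu)\chi'(w_0).
\]
This variable vanishes outside $\{w_0>c\}$, and $\|A^s\|_q\leq K\alpha p^{1/q}$. Let
\[
B^s:=(1+\Lambda)^{-1}A^s=\int_0^\infty e^{-t}P_tA^s\,dt ,
\]
which is again a function of the increments indexed by $I$. With $q_t:=1+(q-1)e^{-2t}$, the inequalities of Nelson and H\"older give
\[
\|P_tA^s\|_q\leq\|A^s\|_{q_t}\leq p^{1/q_t-1/q}\|A^s\|_q\leq p^{\frac3{16}(1-e^{-t})}\|A^s\|_q .
\]
Integrating and using \eqref{eq:tail}, we get $\|B^s\|_q\leq K\|A^s\|_q/\log(e/p)\leq K\alpha^{-1}p^{1/q}$. The factors $\alpha$ and $\alpha^{-1}$ cancel in products. Thus the centered versions $\bar A^s,\bar B^s$ satisfy
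\begin{equation}\label{eq:AB}
\|\bar A^s\|_q\|\bar B^t\|_q\leq Kp^{2/q},\qquad\|\bar B^t\|_2^2\leq Kp\qquad(s,t\in I).
\end{equation}
Since $D\Psi^*=\sum_s\bar A^sw_s$ and $D\Lambda^{-1}\Psi^*=\sum_t\bar B^tw_t$,
\[
\Gamma:=\langle DS,D\Lambda^{-1}S\rangle=\frac1{Np}\sum_{s,t\in I}\sum_{m,m'}\bar A^s_m\bar B^t_{m'}\,\rho(m'+t-m-s).
\]
We show that $\E|\Gamma-\E\Gamma|\to0$. For each pair $s,t$, we split the inner sum according to whether $h:=m'+t-m-s$ satisfies $|h|\leq M$ or $|h|>M$.

{\bf Near terms:}
For a given $h$, we are summing at most $N$ consecutive shifts of $\rho(h)\bar A^s\bar B^t_{h+s-t}$. This variable is $2|I|$-local, and its squared $L^2$ norm is at most $Kp$ by \eqref{eq:AB} with $q=4$. By Lemma \ref{lem:local}(2), the part of $\Gamma$ with $|h|\leq M$ has standard deviation at most $K(2M+1)/\sqrt{Np}$.

{\bf Far terms:}
Equip the circle $\mathbb T$ with normalized Lebesgue measure, and put
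\[
\hat A(\lambda):=\sum_m\bar A^s_me^{\ii(m+s)\lambda},\quad
\hat B(\lambda):=\sum_m\bar B^t_me^{\ii(m+t)\lambda},\quad
\varrho_M(\lambda):=\sum_{|h|>M}\rho(h)e^{\ii h\lambda}.
\]
The terms with $|h|>M$ add up to $\int_{\mathbb T}\varrho_M\hat A\overline{\hat B}$. The function $\lambda\mapsto\E|\hat A(\lambda)|^2$ has Fourier coefficients $N\omega_h\Cov(A^s,A^s_h)$. By Lemma \ref{lem:local}(2), its $L^2(\mathbb T)$ norm is at most $KN\|\bar A^s\|_2^2$, and likewise for $\hat B$. H\"older's inequality and \eqref{eq:AB} with $q=2$ give
\[
\E\Big|\int_{\mathbb T}\varrho_M\hat A\overline{\hat B}\Big|
\leq\int_{\mathbb T}|\varrho_M|\,(\E|\hat A|^2)^{1/2}(\E|\hat B|^2)^{1/2}
\leq KNp\,\|\varrho_M\|_{L^2(\mathbb T)} .
\]
Combining the two parts,
\[
\E|\Gamma-\E\Gamma|\leq\frac{K(2M+1)}{\sqrt{Np}}+K\Big(\sum_{|h|>M}\rho(h)^2\Big)^{1/2}.
\]
Letting $n\to\infty$ and then $M\to\infty$ proves that $\E|\Gamma-\E\Gamma|\to0$.

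{\bf Conclusion:}
Let $W=W_n$ be bounded in $\GG$, and put
\[
\Gamma':=\langle W,D\Lambda^{-1}S\rangle=(Np)^{-1/2}\sum_{t\in I}\sum_m\langle W,w_{m+t}\rangle\bar B^t_m .
\]
The operator norm of a covariance matrix is at most its largest absolute row sum. Therefore $\sum_m\langle W,w_{m+t}\rangle^2\leq\|W\|_2^2\sum_{|h|<N}|\rho(h)|$, which is $o(\sqrt N)$ because $\rho\in\ell^2$. By Lemma \ref{lem:local}(2) and \eqref{eq:AB}, we also have $\sum_{|h|<N}|\Cov(B^t,B^t_h)|\leq Kp\sqrt N$. Hence $\E[\Gamma'^2]\to0$.

Let $\psi(a):=\E e^{\ii(aS+W)}$ and $\sigma^2:=\Var S=\E\Gamma$. Integration by parts gives $\psi'(a)=-\E[(a\Gamma+\Gamma')e^{\ii(aS+W)}]$. Integrating the derivative of $e^{a^2\sigma^2/2}\psi(a)$ over $[0,1]$, we obtain
\[
|\psi(1)-e^{-\sigma^2/2}\psi(0)|\leq\E|\Gamma-\sigma^2|+\E|\Gamma'|\longrightarrow0 .
\]
As $\sigma^2\leq K$ by Lemma \ref{lem:local}(2), this is property $(\mathrm N)$.
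\end{proof}

We now pass from increments to the signal itself.

\begin{prop}\label{prop:general}
Let $c=c_n$ satisfy $Np\to\infty$. Let $\ell_{n,1},\dots,\ell_{n,k}$ be lags, and suppose that they are bounded or that \eqref{D1} holds. Then $(Np)^{-1/2}\sum_ib_iT_n(x_{\ell_{n,i}})$ has property $(\mathrm N)$ for every $b\in\R^k$. Moreover, for $\ell=\ell_{n,i}$,
\begin{equation}\label{eq:lin}
\sqrt{|\HH|}\,\big(z_n(\ell)-\bar x_n(\ell)-\zeta_\ell\big)=\frac{T_n(x_\ell)}{\sqrt{Np}}+o_\PP(1),\qquad\frac{|\HH|}{Np}=1+o_\PP(1).
\end{equation}
\end{prop}

\begin{proof}
The variable $x_\ell-e^M_\ell$ is a combination of $2M$ increments. So Proposition \ref{prop:local} applies to $\sum_ib_i(x_{\ell_{n,i}}-e^M_{\ell_{n,i}})$ for each $M$. By \eqref{eq:TU}, $\phi\leq\sqrt p$ and $R_n\leq KN$,
\[
(Np)^{-1/2}\|T_n(e^M_\ell)\|_2\leq N^{-1/2}\|U_n(e^M_\ell)\|_2+K\|e^M_0\|_2 .
\]
We have $\|e^M_0\|_2^2\to\nu(\{0\})=0$. By Lemma \ref{lem:quad}, the right-hand side therefore tends to zero, uniformly over the lags considered, as $n\to\infty$ and then $M\to\infty$. This proves property $(\mathrm N)$.

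By \eqref{eq:err},
\[
|\HH|\,\big(z_n(\ell)-\bar x_n(\ell)-\zeta_\ell\big)=T_n(x_\ell)-\bar x_n(\ell)\,(|\HH|-Np).
\]
Here $\Var\bar x_n(\ell)=v_n\to0$, and $|\HH|-Np=O_\PP(\sqrt{Np})$ by \eqref{eq:TU}. This gives \eqref{eq:lin}.
\end{proof}

To identify the limiting covariances, define
\[
y^\ell:=x^\circ_\ell-d_\ell w_0,\qquad
\gamma_\ell(h):=\E[y^\ell w_h]=d_{\ell-h}-d_\ell\rho(h),\qquad
\kappa(t):=\sum_{k\geq2}k!\,f_k^2\,t^k .
\]
Equivalently, $\kappa(t)=\PP(V>c,V'>c)-p^2-\phi^2t$, where $V,V'$ are jointly Gaussian standard variables with correlation $t$. Put $r_1:=(1+r)/2$.

\begin{lem}\label{lem:cov}
We have $\sup_\ell\|\gamma_\ell\|_{\ell^4}<\infty$. The covariance
\[
\Omega_{\ell,\ell'}(h):=\E\big[y^\ell F(w_0)\,y^{\ell'}_hF(w_h)\big]
\]
equals $(C(\ell-\ell')-d_\ell d_{\ell'})\,\kappa(1)$ for $h=0$. For $h\neq0$,
\begin{equation}\label{eq:Omega}
\Omega_{\ell,\ell'}(h)=\E[y^\ell y^{\ell'}_h]\,\kappa(\rho(h))+\gamma_\ell(h)\gamma_{\ell'}(-h)\,\kappa'(\rho(h)).
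\end{equation}
Uniformly in $c$, $\ell$ and $\ell'$, we have $\sum_{h\neq0}|\Omega_{\ell,\ell'}(h)|\leq K\kappa(r_1)$.
\end{lem}

\begin{proof}
We use a discrete Gagliardo--Nirenberg argument. Summing by parts and using $|a^3-b^3|\leq\frac32|a-b|(a^2+b^2)$, we get
\begin{align*}
\sum_{|h|\leq M}d_h^4&=\sum_{-M<h\leq M}C(h)\,(d_h^3-d_{h-1}^3)+O(1)\\
&\leq3C(0)\|\rho\|_{\ell^2}\Big(\sum_{|h|\leq M}d_h^4\Big)^{1/2}+O(1).
\end{align*}
Hence $d\in\ell^4$, which gives the first claim. The value at $h=0$ follows from independence. For $h\neq0$, Wick's formula gives
\[
\E\big[y^\ell H_k(w_0)\,y^{\ell'}_hH_k(w_h)\big]
=k!\,\big(\E[y^\ell y^{\ell'}_h]\rho(h)^k+k\,\gamma_\ell(h)\gamma_{\ell'}(-h)\rho(h)^{k-1}\big).
\]
Different values of $k$ are orthogonal, so \eqref{eq:Omega} follows. The coefficients of $\kappa$ are nonnegative, so for $|t|\leq r$,
\begin{equation}\label{eq:kappa}
|\kappa(t)|\leq K\kappa(r_1)\,t^2,\qquad|\kappa'(t)|\leq K\kappa(r_1)\,|t| .
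\end{equation}
The last claim now follows from H\"older's inequality with exponents $4,4,2$.
\end{proof}

\subsection{The central limit theorem}
The limiting covariance is expressed through the variables
\[
\xi^\ell:=y^\ell F(w_0)+\phi\,(y^\ell-y^0)\,w_0+d_\ell\,G(w_0).
\]

\begin{thm}[Necessary and sufficient conditions for the CLT]\label{thm:clt}
Let $(x_m)$ be a centered stationary Gaussian process with $C(0)>C(1)$, normalized as in Section \ref{sec:model}. Fix $c\in\R$ and $L\geq1$, and put
\[
Z_n:=\sqrt N\,(z_{n,L}-\bar x_n\one-\zeta).
\]
\begin{enumerate}
\item If \eqref{D2} holds, then $Z_n\xrightarrow{d}\mathcal N(0,\Sigma_L)$, where $\Sigma_L=(\Sigma_{\ell,\ell'})_{|\ell|,|\ell'|\leq L}$ and
\[
\Sigma_{\ell,\ell'}:=p^{-2}\sum_h\E[\xi^\ell\xi^{\ell'}_h].
\]
The series converges absolutely, and $\Sigma_L$ is positive definite.
\item If \eqref{D2} fails, then neither $Z_n$ nor $\sqrt N(z_{n,L}-\zeta)$ has a tight subsequence.
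\item The sequence $\sqrt N(z_{n,L}-\zeta)$ converges in distribution if and only if \eqref{D2} holds and $\tau^2:=\lim_nNv_n$ exists and is finite. The limit is then $\mathcal N(0,\Sigma_L+\tau^2\one\one^\top)$.
\item If \eqref{D2} holds and $Nv_n\to\infty$, then $v_n^{-1/2}(z_{n,L}-\zeta)\xrightarrow{d}\mathcal N(0,\one\one^\top)$.
\end{enumerate}
\end{thm}

The conditions do not depend on $c$ or $L$. Under \eqref{D2}, long memory slows the convergence only through a vertical shift of the whole output, and this shift can be computed from the data.

\begin{proof}
(1) Since $\PP(\HH=\emptyset)\to0$ by \eqref{eq:TU}, we may replace $x$ by $x^\circ$ and use Section \ref{sec:prep}. We have $y^0=(x_0+x_{-1})/2$, so $\sum_my^0_mw_m$ telescopes. Lemma \ref{lem:dec} gives
\begin{equation}\label{eq:xi}
\Big\|T_n(x_\ell)-\sum_m\xi^\ell_m\Big\|_2\leq K .
\end{equation}
We check that $\E[\xi^\ell\xi^{\ell'}_h]$ is absolutely summable. The first term of $\xi^\ell$ paired with the first term of $\xi^{\ell'}$ is covered by Lemma \ref{lem:cov}. The last two terms are local and have no components of order $0$ or $1$, so their pairings are covered by Lemma \ref{lem:local}(3). For the mixed pairings, $y^\ell F(w_0)$ is orthogonal to the second chaos, and for $h\neq0$,
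\[
\E[y^\ell F(w_0)G(w_h)]=\gamma_\ell(h)\sum_{k\geq2}(k+1)!\,f_kg_{k+1}\rho(h)^k=O(\rho(h)^2),
\]
since $(k+1)!\,|f_kg_{k+1}|\leq K\sqrt{k+1}$ and $|\rho(h)|\leq r<1$. It follows that
\begin{equation}\label{eq:limcov}
N^{-1}\Cov\big(T_n(x_\ell),T_n(x_{\ell'})\big)\longrightarrow p^2\,\Sigma_{\ell,\ell'} .
\end{equation}
As $\bar x_n(\ell)-\bar x_n=O_\PP(1/N)$, formula \eqref{eq:lin} reads $Z_n(\ell)=T_n(x_\ell)/(p\sqrt N)+o_\PP(1)$. Proposition \ref{prop:general} now gives the convergence.

For positive definiteness, take $b\neq0$ and put $Y:=\sum_\ell b_\ell y^\ell$ and $\beta:=\sum_\ell b_\ell d_\ell$. These do not both vanish, because $Y+\beta w_0=\sum_\ell b_\ell x_\ell\neq0$. For $k\geq3$, the component of order $k+1$ of $\sum_\ell b_\ell\xi^\ell$ is
\[
\eta:=f_k\,YH_k(w_0)+\beta g_{k+1}H_{k+1}(w_0).
\]
Neither $F$ nor $G$ is a polynomial, so $\eta\neq0$ for infinitely many $k$. The two summands of $\eta$ are orthogonal. By Wick's formula, their autocorrelations and cross-correlations at lag $h$ are at most $(k+1)|\rho(h)|^{k-1}$ in absolute value. Thus
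\[
\sum_{h\neq0}|\E[\eta\eta_h]|\leq2(k+1)\,r^{k-3}\|\rho\|_{\ell^2}^2\,\E[\eta^2]\leq\tfrac12\E[\eta^2]
\]
for all large $k$. Choose such a $k$ with $\eta\neq0$. Orthogonality of the chaoses gives $p^2\,b^\top\Sigma_Lb\geq\sum_h\E[\eta\eta_h]>0$.

(2) For either sequence, the difference of the coordinates $0$ and $-1$ has absolute value at least $|J_n|/\sqrt N$. By Theorem \ref{thm:order}, this is at least $K^{-1}\sqrt{R_n/N}$ with probability at least $K^{-1}$. If \eqref{D2} fails, then $R_n/N\to\infty$ by monotone convergence.

(3) Suppose that \eqref{D2} holds and that $Nv_n\to\tau^2<\infty$ along a subsequence. Then $\nu(\{0\})=0$. Apply property $(\mathrm N)$ with $W_n$ a multiple of $\sqrt N\bar x_n$. Along the subsequence, we get
\[
\sqrt N(z_{n,L}-\zeta)=Z_n+\sqrt N\bar x_n\one\xrightarrow{d}\mathcal N(0,\Sigma_L+\tau^2\one\one^\top).
\]
This proves sufficiency. Conversely, suppose that the left-hand side converges in distribution. Then \eqref{D2} holds by (2), and $Z_n$ is tight by (1). The Gaussian variables $\sqrt N\bar x_n$ are therefore tight, so $Nv_n$ is bounded. Different limit points of $Nv_n$ would give different limit laws, so $Nv_n$ converges.

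(4) By (1), $z_{n,L}-\zeta=\bar x_n\one+O_\PP(N^{-1/2})$, and $\bar x_n/\sqrt{v_n}$ is standard Gaussian.
\end{proof}

\begin{rem}
In case (3), formulas \eqref{eq:err} and \eqref{eq:xi} show that the covariance matrix of $E_n/(p\sqrt N)$ tends to $\Sigma_L+\tau^2\one\one^\top$. This limit is therefore the matrix $V_L$ of \cite[Theorem 4.8]{ANWY}, with its defining series summed using the weights $\omega_h$. In particular, $V_L$ is invertible.
\end{rem}

\section{PRSA with a growing threshold or window}\label{sec:moving}

\subsection{Rare hinge points}
A high threshold selects only the steepest rises of the signal. The effective sample size is then $|\HH|$, which may be much smaller than $N$.

\begin{thm}[CLT for growing thresholds]\label{thm:rare}
Assume \eqref{D2}, fix $L\geq1$, and let $c=c_n\to\infty$. Then
\[
\sqrt{|\HH|}\,(z_{n,L}-\bar x_n\one-\zeta)\xrightarrow{d}
\mathcal N\Big(0,\big(C^\circ(\ell-\ell')-d_\ell d_{\ell'}\big)_{|\ell|,|\ell'|\leq L}\Big)
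\]
if and only if $N\,\PP(w_0>c_n)\to\infty$.
\end{thm}

The limiting matrix is the conditional covariance of one segment of $x^\circ$ given $w_0$. The selected segments thus behave like independent samples, even under long memory. The term $\bar x_n\one$ can be omitted when $Npv_n\to0$.

\begin{proof}
We may assume $x=x^\circ$. Suppose that $Np\to\infty$. By Proposition \ref{prop:general}, it suffices to compute the limiting covariance of the $T_n(x_\ell)/\sqrt{Np}$. As $c\to\infty$, the tail bound preceding \eqref{eq:tail} gives
\[
\phi^2=o(p),\qquad\|G\|_2^2\leq p\Var(w_0\mid w_0>c)=o(p).
\]
By \eqref{eq:dec}, Proposition \ref{prop:mult} and Lemma \ref{lem:quad}(1),
\begin{equation}\label{eq:rare}
\Big\|T_n(x_\ell)-\sum_my^\ell_mF(w_m)\Big\|_2=o(\sqrt{Np}).
\end{equation}
Next, $\kappa(1)=p-p^2-\phi^2\sim p$. For jointly Gaussian standard $V,V'$ with correlation $r_1<1$,
\[
\kappa(r_1)\leq\PP(V+V'>2c)=\PP\big(w_0>c\sqrt{2/(1+r_1)}\big)=o(p).
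\]
Lemma \ref{lem:cov} therefore gives, uniformly in $\ell$ and $\ell'$,
\begin{equation}\label{eq:rarecov}
p^{-1}\sum_h\omega_h\,\Omega_{\ell,\ell'}(h)=C(\ell-\ell')-d_\ell d_{\ell'}+o(1).
\end{equation}
This proves sufficiency.

Conversely, suppose that $Np\to a<\infty$ along a subsequence. Berman's theorem \cite{Berman} states that when $\rho\in\ell^2$, the normalized maximum of $N$ consecutive $w_m$ has the same Gumbel limit as for independent variables. Hence $\PP(\HH=\emptyset)\to e^{-a}>0$ along the subsequence, and any limit law has an atom at $0$. The Gaussian law in the statement has no atom, since its central coordinate has variance $\Var((x^\circ_0+x^\circ_{-1})/2)>0$.
\end{proof}

\subsection{Long windows}
Since $\zeta_\ell=\mu d_\ell$, condition \eqref{D1} says that the limiting PRSA curve has finite energy. This is exactly what is needed to control the error at all lags.

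\begin{thm}[CLT for growing windows]\label{thm:long}
Put $\delta_n(\ell):=z_n(\ell)-\bar x_n(\ell)-\zeta_\ell$.
\begin{enumerate}
\item Fix $c\in\R$ and let $L_n\to\infty$. Then $\sqrt N\,\delta_n(\ell_n)$ is tight for every sequence of lags with $|\ell_n|\leq L_n$ if and only if \eqref{D1} holds.
\item Fix $c\in\R$, assume \eqref{D1}, and let $|\ell_n|\to\infty$. Then $(\sqrt N\,\delta_n(\ell_n+j))_{j\in\Z}$ converges in finite-dimensional distributions to the centered stationary Gaussian process whose covariance at lag $j$ is
\[
\sum_h\zeta_h\zeta_{h+j}+p^{-2}\sum_hC^\circ(h+j)\,\kappa(\rho(h)).
\]
\item Assume \eqref{D1}, and let $|\ell_n|\to\infty$, $c_n\to\infty$ and $Np\to\infty$. Then $(\sqrt{|\HH|}\,\delta_n(\ell_n+j))_{j\in\Z}$ converges in finite-dimensional distributions to $(x^\circ_j)_{j\in\Z}$.
\end{enumerate}
\end{thm}

\begin{proof}
Whenever \eqref{D2} holds, we assume $x=x^\circ$. For (2) and (3), Proposition \ref{prop:general} reduces the claim to the convergence of covariances. Let $\ell=\ell_n+i$ and $\ell'=\ell+j$, with $i$ and $j$ fixed. Then $d_\ell\to0$ and $d_{\ell'}\to0$.

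(2) The last two terms of \eqref{eq:dec} carry the factor $\beta=d_\ell$, so they are $o(\sqrt N)$ in $L^2$. The first two terms lie in orthogonal sums of chaoses. For the first, Wick's formula gives
\begin{equation}\label{eq:Ucov}
N^{-1}\Cov\big(U_n(x_\ell),U_n(x_{\ell'})\big)=\sum_h\omega_h\,C(h+j)\rho(h)+\sum_h\omega_h\,d_{\ell-h}d_{\ell'+h}.
\end{equation}
By \eqref{eq:parts}, the first sum tends to $\sum_hd_hd_{h+j}$. The second is bounded by $(|d|*|d|)(\ell+\ell')$, which tends to zero because a convolution of two $\ell^2$ sequences vanishes at infinity.

The second term of \eqref{eq:dec} contributes $\sum_h\omega_h\Omega_{\ell,\ell'}(h)$. For each $h$, we have $\E[y^\ell y^{\ell'}_h]\to C(h+j)$ and $\gamma_\ell(h)\to0$. Hence $\Omega_{\ell,\ell'}(h)\to C(h+j)\kappa(\rho(h))$ by Lemma \ref{lem:cov}. By \eqref{eq:Omega}, \eqref{eq:kappa} and H\"older's inequality,
\[
\sum_{|h|>M}|\Omega_{\ell,\ell'}(h)|\leq K\Big(\sum_{|h|>M}\rho(h)^2\Big)^{1/2}
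\]
uniformly in the lags, so we may pass to the limit in the sum. Multiplying \eqref{eq:Ucov} by $\phi^2$, adding the two contributions and dividing by $p^2$ gives (2).

(3) Estimate \eqref{eq:rare} remains valid, with Lemma \ref{lem:quad}(3) in place of Lemma \ref{lem:quad}(1). By \eqref{eq:rarecov}, the limiting covariance is $C(j)$.

(1) Assume \eqref{D1}. Every subsequence of $(\ell_n)$ has a further subsequence that is constant or tends to infinity in absolute value. Tightness thus follows from Theorem \ref{thm:clt}(1) and from (2).

If \eqref{D2} fails, the proof of Theorem \ref{thm:clt}(2) and the bound $\bar x_n(0)-\bar x_n(-1)=O_\PP(1/N)$ show that tightness fails for $\ell_n\equiv0$ or for $\ell_n\equiv-1$.

Finally, suppose that \eqref{D2} holds and \eqref{D1} fails, and fix $\ell$. Since $d_h\to0$, replacing $d$ by a fixed shift of itself changes $\sum_h\omega_hd_h^2$ by $o(1)$. We use \eqref{eq:Ucov} with $\ell'=\ell$, then \eqref{eq:parts} and $d_{\ell-h}=-d_{h-\ell-1}$, to get
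\begin{align*}
N^{-1}\|U_n(x_\ell)\|_2^2&=\sum_h\omega_h\,(d_h^2-d_{h+\ell}d_{h-\ell-1})+o(1)\\
&=\frac12\sum_h\omega_h\,(d_{h+\ell}-d_{h-\ell-1})^2+o(1)
\ \longrightarrow\ \frac12\sum_h(d_h-d_{h-2\ell-1})^2 .
\end{align*}
As $\ell\to\infty$, the last expression tends to infinity, by Fatou's lemma and $d\notin\ell^2$. The constant in \eqref{eq:TU} does not depend on $\ell$, so \eqref{eq:limcov} shows that $\Sigma_{\ell,\ell}\to\infty$. For each integer $k$, Theorem \ref{thm:clt}(1) therefore provides a lag $\ell^{(k)}\geq0$ such that $\PP(\sqrt N|\delta_n(\ell^{(k)})|>k)\geq1/2$ for all large $n$. Choose an increasing sequence $n_k$ for which this inequality holds and $L_{n_k}\geq\ell^{(k)}$. Tightness then fails for any sequence with $\ell_{n_k}=\ell^{(k)}$.
\end{proof}

\subsection{Examples}
We give covariances up to a constant factor.

{\bf Long memory:}
If $C(h)$ is monotone for large $h$, then $\sum_h|d_h|<\infty$, so \eqref{D1} and \eqref{D2} hold. This covers fractional Gaussian noise with any Hurst index in $(0,1)$. It also covers $C(h)=1/\log(e+|h|)$, which is a covariance by P\'olya's criterion. In the latter case $z_{n,L}-\zeta$ has order $(\log n)^{-1/2}$, while $z_{n,L}-\bar x_n\one-\zeta$ has order $n^{-1/2}$.

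{\bf Oscillating covariance:}
Let $C(h)=(1+|h|)^{-a}\cos(\lambda_0h)$, with $a>0$ and $0<\lambda_0\leq\pi$. The series $\sum_hC(h)$ converges by Dirichlet's test, so $Nv_n$ converges. Also $\rho(h)=2(1-\cos\lambda_0)C(h)+O(|h|^{-a-1})$. The CLT of \cite{ANWY} therefore holds exactly when $a>1/2$, whereas absolute summability requires $a>1$. By Theorem \ref{thm:order}, the error has order $\sqrt{(\log n)/n}$ for $a=1/2$ and order $n^{-a}$ for $a<1/2$.

{\bf The two conditions differ:}
If $\nu$ has a density $f$, then \eqref{D2} means $\int\lambda^4f^2<\infty$ and \eqref{D1} means $\int\lambda^2f^2<\infty$. Let $f=8^j$ on $\{2^{-j}\leq|\lambda|\leq2^{-j}+16^{-j}\}$ for $j\geq1$, and $f=0$ elsewhere. This density is integrable and satisfies \eqref{D2} but not \eqref{D1}. After subtraction of the sample mean, the CLT holds in every fixed window, but the rate $\sqrt n$ fails in every growing window.

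\section{Conclusion and future direction}
For a stationary Gaussian input, the fluctuations of PRSA are governed by the sample mean and by two finite differences of the covariance. The second difference decides whether the CLT holds in a fixed window, and the first difference decides whether its rate persists in a growing one. A slowly varying stationary baseline does not affect the rate once the sample mean is removed, whereas slowly decaying oscillating correlations can destroy it. Theorem \ref{thm:long}(3) also matters for interpretation. With a high threshold, the error at distant lags is asymptotically a rescaled copy of the input noise, so spectral peaks of the noise reappear there as oscillations.

Several questions remain. Theorem \ref{thm:long} concerns finitely many lags at a time, and simultaneous confidence bands would require the law of the maximal error over a growing window. When \eqref{D2} fails, we have found the order of the error but have not classified its limit laws. Our proofs also rely on Gaussianity and stationarity, so they do not cover the non-Gaussian and signal-plus-noise models proposed in \cite{ANWY}.

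\begin{thebibliography}{99}

\bibitem{ANWY} J.~Akahori, J.~Najnudel, H.-T.~Wu and J.-Y.~Yen, \emph{Theoretical analysis of phase-rectified signal averaging (PRSA) algorithm}, arXiv:2511.01659.

\bibitem{ADP} J.~Angst, F.~Dalmao and G.~Poly, \emph{A total variation version of Breuer--Major central limit theorem under $\mathbb D^{1,2}$ assumption}, arXiv:2309.06265.

\bibitem{Arcones} M.~A.~Arcones, \emph{Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors}, Ann. Probab. 22 (1994), 2242--2274.

\bibitem{Lancet} A.~Bauer, J.~W.~Kantelhardt, P.~Barthel et al., \emph{Deceleration capacity of heart rate as a predictor of mortality after myocardial infarction: cohort study}, Lancet 367 (2006), 1674--1681.

\bibitem{Bauer} A.~Bauer, J.~W.~Kantelhardt, A.~Bunde et al., \emph{Phase-rectified signal averaging detects quasi-periodicities in non-stationary data}, Physica A 364 (2006), 423--434.

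\bibitem{BenHariz} S.~Ben Hariz, \emph{A functional Breuer--Major theorem under finite variance, with application to the $R/S$ test for long memory}, arXiv:2611.26793.

\bibitem{Berman} S.~M.~Berman, \emph{Limit theorems for the maximum term in stationary sequences}, Ann. Math. Statist. 35 (1964), 502--516.

\bibitem{Betken} A.~Betken, J.~Buchsteiner, H.~Dehling, I.~M\"unker, A.~Schnurr and J.~H.~C.~Woerner, \emph{Ordinal patterns in long-range dependent time series}, arXiv:1905.11033.

\bibitem{BM} P.~Breuer and P.~Major, \emph{Central limit theorems for non-linear functionals of Gaussian fields}, J. Multivariate Anal. 13 (1983), 425--441.

\bibitem{CS1} D.~Chambers and E.~Slud, \emph{Central limit theorems for nonlinear functionals of stationary Gaussian processes}, Probab. Theory Related Fields 80 (1989), 323--346.

\bibitem{CS2} D.~Chambers and E.~Slud, \emph{Necessary conditions for nonlinear functionals of Gaussian processes to satisfy central limit theorems}, Stochastic Process. Appl. 32 (1989), 93--107.

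\bibitem{Hannan} E.~J.~Hannan, \emph{The asymptotic distribution of serial covariances}, Ann. Statist. 4 (1976), 396--399.

\bibitem{MPZ} P.~Mansanarez, G.~Poly and G.~Zheng, \emph{Breuer--Major--Donsker invariance principle}, arXiv:2607.11469.

\bibitem{MZ} D.~Milesis and G.~Zheng, \emph{$L^p$ maximal inequalities for Gaussian subordination with applications to Breuer--Major--Donsker principles}, arXiv:2610.09404.

\bibitem{NN} I.~Nourdin and D.~Nualart, \emph{The functional Breuer--Major theorem}, Probab. Theory Related Fields 176 (2020), 203--218.

\bibitem{NP} I.~Nourdin and G.~Peccati, \emph{Normal Approximations with Malliavin Calculus}, Cambridge University Press, 2012.

\bibitem{NPY} I.~Nourdin, G.~Peccati and X.~Yang, \emph{Berry--Esseen bounds in the Breuer--Major CLT and Gebelein's inequality}, Electron. Commun. Probab. 24 (2019), 1--12.

\bibitem{Nualart} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

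\bibitem{Pisier} G.~Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, in Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem{Piterbarg} V.~I.~Piterbarg, \emph{Poisson limit theorem for the number of excursions above high and medium levels by Gaussian stationary sequences}, arXiv:2309.00925.

\bibitem{Rivolta} M.~W.~Rivolta, T.~Stampalija, M.~G.~Frasch and R.~Sassi, \emph{Theoretical value of deceleration capacity points to deceleration reserve of fetal heart rate}, IEEE Trans. Biomed. Eng. 67 (2020), 1176--1185.

\end{thebibliography}

\end{document}
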